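\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\Net}{\mathrm{N}}
\newcommand{\ET}{\mathcal{ET}}
\newcommand{\HT}{\mathcal{HT}}
\newcommand{\TD}{\mathcal{T}_\delta}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ws}{w^{\mathrm{self}}}
\newcommand{\wx}{w^{\mathrm{input}}}
\newcommand{\bo}{b^{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}

\title{Inhibitors, Time and Reliability:\\ Tight Tradeoffs for Winner-Take-All Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lynch, Musco and Parter asked how quickly a stochastic spiking network with $\alpha$ inhibitors can select one winner among $n$ outputs. They proved that $\Omega(\log\log n/\log\alpha)$ rounds are needed in expectation. For constant $\alpha\ge3$ this is exponentially smaller than their upper bound.

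We determine the tradeoff up to absolute constant factors for every $\alpha\ge2$, including its dependence on the failure probability $\delta$. Let $T$ be the least positive integer with $\binom{T+\alpha-1}{T}\ge\ln n$. The optimal expected time is $\Theta(T)$, and for $e^{-\ln^2n}\le\delta\le1/2$ the optimal time to converge with probability $1-\delta$ is
\[
\Theta\left(T+\frac{T\log(1/\delta)}{\min\{\alpha,\log 2T\}}\right).
\]
The second bound requires both a stronger lower bound and a faster network.

We also allow connections between auxiliary neurons. Once $\alpha$ exceeds a constant multiple of $\log\log n$, the optimal time for such networks is $\Theta(\log\log n/\log\alpha+\log(1/\delta))$. These connections therefore give a provable speedup.
\end{abstract}

\section{Introduction}

We study how the size of a spiking neural circuit limits its speed and its reliability, in the algorithmic framework of Lynch, Musco and Parter \cite{LMP17}.

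\subsection{Model and Problem Statement}

\paragraph{Model.} Neurons act in synchronous rounds. Each fires with a probability that is a sigmoid function of the weighted spikes it has just received, and each is either excitatory or inhibitory.

\paragraph{The WTA Problem.} A winner-take-all (WTA) network has $n$ inputs, some of which fire constantly, and one output for each input. From any initial state it must reach a state in which exactly one output fires, that output having a firing input. It must then stay in this state for polynomially many rounds.

\paragraph{Related Work.} In \cite{LMP17} it is shown that $\alpha$ inhibitors suffice for expected time $O(\alpha\log^{1/(\alpha-1)}n)$,\footnote{The introduction of the arXiv version of \cite{LMP17} states the exponent as $1/\alpha$, while the body proves $1/(\alpha-1)$. By Theorem \ref{thm:lower}, the latter is the right one.} and that $O(\theta\log^{1/\theta}n)$ inhibitors suffice for expected time $O(\theta)$. Their high probability bounds are larger by a factor $\log n$. Their general lower bound is $\Omega(\log\log n/\log\alpha)$ in expectation, and this times $\log n/\log\log\log n$ for high probability. They also prove $\Omega(\log n/\log\log n)$ for two inhibitors and a polynomial bound for one. They mention preliminary speedups from connecting auxiliary neurons to each other, and ask for lower bounds in that setting.

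The follow-up paper \cite{LMP19} updates all neurons simultaneously, and proves lower bounds for one and two auxiliary neurons. In that model, Senge \cite[Section 10.39.7]{Sen26} reports a tight $\Theta(\log n)$ bound for symmetric networks with two auxiliary neurons and long stability times, and weaker bounds without symmetry. The expected time bound below for $\alpha=2$ is an analogue of that result. Su, Chang and Lynch \cite{SCL19} treat a different problem, in which the winners are determined by the rates of random input spike trains.

\paragraph{Basic WTA Networks.} In a \emph{basic} network the outputs are identical, each has a self-loop, and they interact only through $\alpha$ inhibitors, which have no connections among themselves. In an \emph{interconnected} network the $\alpha$ auxiliary neurons may be of either type and may be connected to each other.

\subsection{Our Contribution}

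\paragraph{Computational Tradeoffs.} Throughout, we write
\[
L=\ln n,\qquad m=\alpha-1,\qquad \psi(t)=\binom{t+m}{m},
\]
\[
T=\min\{t\ge1:\psi(t)\ge L\},\qquad h=\min\{m,\,1+\ln T\}.
\]
Note that $T\le L$. Elementary estimates (Appendix \ref{app:aux}) give
\begin{equation}\label{eq:T}
T=\begin{cases}\Theta(mL^{1/m})&\text{if }m\le\ln L,\\[3pt]
\Theta\left(1+\dfrac{\ln L}{\ln(2m/\ln L)}\right)&\text{if }m\ge\ln L.\end{cases}
\end{equation}
Let $\ET$ denote expected convergence time, and $\TD$ the time to converge with probability $1-\delta$. In all results $n$ is sufficiently large, $\alpha\ge2$ may depend on $n$, and $e^{-L^2}\le\delta\le1/2$. The implied constants in the theorems are absolute.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a basic network $\Net$ with $\alpha$ inhibitors such that $\ET(\Net)=O(T)$ and, simultaneously for all $\delta$, $\TD(\Net)=O\big(T+\frac Th\ln\frac1\delta\big)$.
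\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Every basic network $\Net$ with $\alpha$ inhibitors has $\ET(\Net)=\Omega(T)$ and $\TD(\Net)=\Omega\big(T+\frac Th\ln\frac1\delta\big)$.
\end{theorem}

With suitable parameters the networks of \cite{LMP17} already have expected time $O(T)$, so Theorem \ref{thm:lower} proves them optimal in expectation for every $\alpha$. Theorem \ref{thm:upper} improves their high probability bound by the factor $h$, which is unbounded whenever $\alpha=\omega(1)$ and $\alpha=\log^{o(1)}n$. Table \ref{tab} lists special cases. As in \cite{LMP17}, the lower bound also allows excitatory auxiliary neurons, provided that they do not ignite outputs whose inputs are silent.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\hline
&\multicolumn{2}{c|}{\textbf{Expected Time}}&\multicolumn{2}{c|}{\textbf{High Probability Time}}\\
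\textbf{Inhibitors}&\cite{LMP17}&Here&\cite{LMP17}&Here\\\hline
$2$&$\Omega(L/L_2)$, $O(L)$&$\Theta(L)$&$\Omega(L^2/L_2^2)$, $O(L^2)$&$\Theta(L^2)$\\\hline
constant $\ge3$&$\Omega(L_2)$, $O(L^{1/m})$&$\Theta(L^{1/m})$&$\Omega(LL_2/L_3)$, $O(L^{1+1/m})$&$\Theta(L^{1+1/m})$\\\hline
$\Theta(L_2)$&$\Omega(L_2/L_3)$, $O(L_2)$&$\Theta(L_2)$&$\Omega(LL_2/L_3^2)$, $O(LL_2)$&$\Theta(LL_2/L_3)$\\\hline
any $\alpha\ge2$&&$\Theta(T)$&&$\Theta(TL/h)$\\\hline
\end{tabular}
\caption{Basic networks. Here $L=\ln n$, $L_2=\ln L$, $L_3=\ln L_2$ and $m=\alpha-1$.}\label{tab}
\end{table}

The expression $\log\log n/\log\alpha$ turns out to describe the larger class of networks.

\begin{theorem}[Interconnected networks]\label{thm:inter}
Let $T'=1+\ln L/\ln\alpha$. Every interconnected network $\Net$ with $\alpha$ auxiliary neurons has $\ET(\Net)=\Omega(T')$ and $\TD(\Net)=\Omega(T'+\ln\frac1\delta)$. There is an absolute constant $C_0$ such that, for $\alpha\ge C_0\ln L$, one such network attains both bounds up to constant factors.
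\end{theorem}

For instance, at $\alpha=\lceil C_0\ln L\rceil$, interconnection lowers the optimal high probability time from $\Theta(\log n\log\log n/\log\log\log n)$ to $\Theta(\log n)$.

\paragraph{Upper Bound Techniques.} We keep the architecture of \cite{LMP17}: one stability inhibitor, and convergence inhibitors that act as thresholds on the number of firing outputs. A level of inhibition subtracts a roughly fixed amount from the logarithm of this number. Choosing the levels is thus an instance of the postage stamp problem \cite{Roh37}, for which we use the classical digit construction. The gain in reliability comes from stopping the large steps early and finishing with very weak inhibition. An attempt still takes $O(T)$ rounds, but it eliminates every competitor with probability only $e^{-\Omega(h)}$. For Theorem \ref{thm:inter}, the auxiliary neurons store an estimate of the number of competitors, so that a failed attempt can be repeated in constant time.

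\paragraph{Lower Bound Techniques.} Three ideas come from \cite{LMP17}: inhibitors are nearly deterministic, executions can be predicted on geometrically spaced inputs, and a silent round restarts the computation. That proof loses a factor $\alpha$ per round, which amounts to counting \emph{sequences} of inhibition levels. But survival probabilities commute, so only the \emph{multiset} of levels matters. This replaces $\alpha^t$ by $\psi(t)$, as in Rohrbach's counting bound \cite{Roh37}. To avoid logarithmic losses, we let the allowed prediction error depend on the length of an attempt. For the dependence on $\delta$, we show that rare restarts require a weak or wasted level of inhibition, and that such a level makes each attempt longer.

\subsection{Biological Insights in Our Results}

Within this model, strong and weak inhibition serve different ends. Strong inhibition removes competitors quickly, while weak inhibition protects the last few from being removed together. Connections among auxiliary neurons add memory. With them, the costs of speed and of reliability add instead of multiplying.

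\paragraph{Road Map:} Section \ref{sec:model} defines the model. Section \ref{sec:warm} proves the lower bound of Theorem \ref{thm:inter}. Section \ref{sec:main} proves Theorems \ref{thm:upper} and \ref{thm:lower}. Appendix \ref{app:aux} contains two routine arguments, and Appendix \ref{app:inter} gives the interconnected network.

\section{Neural Network Model}\label{sec:model}

\paragraph{The Basic Network and its Dynamics.} We use the model of \cite{LMP17}, with the temperature scaled to $1$. Let $\sigma(x)=1/(1+e^{-x})$. The input $X=(x_1,\dots,x_n)\in\{0,1\}^n$ is fixed. In round $t$, the outputs $y_1,\dots,y_n$ and then the auxiliary neurons $z_1,\dots,z_\alpha$ fire, conditionally independently, with probabilities
\begin{align}
\Pr[y_j^t=1]&=\sigma\Big(\wx x_j+\ws y_j^{t-1}+\sum_i w_i^{\mathrm{inh}}z_i^{t-1}-\bo\Big),\notag\\
\Pr[z_i^t=1]&=\sigma\big(w_i^{\mathrm{out}}\|Y^t\|_1-b_i\big).\label{eq:aux}
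\end{align}
Here $\wx,\ws>0$, $w_i^{\mathrm{out}}\ge0$ and $w_i^{\mathrm{inh}}\le0$. The argument of $\sigma$ is the neuron's \emph{potential}. The vector $Y^0$ is arbitrary and $Z^0$ is drawn by \eqref{eq:aux}, so $(Y^t)$ is a Markov chain. The model's \emph{no-background noise} assumption says that all biases are at least $\beta L$, for a constant $\beta>0$.

\paragraph{System Configuration.} An output is \emph{competing} if its input fires. Let $K=\|X\|_1$, and let the \emph{count} $k_t$ be the number of competing outputs that fire in round $t$. An output is \emph{active} if it fired in the previous round. The \emph{pattern} of a round is the set of auxiliary neurons that fire in it. A \emph{reset} is a round with $Y^t=\vec0$.

\paragraph{Two Extensions.} In Theorem \ref{thm:lower} we also allow $w_i^{\mathrm{inh}}>0$, under the following form of the restriction used in \cite[Appendix C]{LMP17}.
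\begin{quote}
(Q) If only competing outputs fire in some round, then the same holds in the next round with probability $1-n^{-\Omega(1)}$.
\end{quote}
For basic networks we derive (Q) instead of assuming it.

In an interconnected network, the potential in \eqref{eq:aux} has the extra term $\sum_jw(z_j,z_i)z_j^{t-1}$, and $Z^0$ is arbitrary. The outgoing weights of an auxiliary neuron are either all nonnegative or all nonpositive. Theorem \ref{thm:inter} does not assume (Q).

\paragraph{The WTA Problem.} A vector $Y$ is \emph{valid} if $Y\le X$ and $\|Y\|_1=\min\{1,K\}$. Fix a constant $c>0$, and round $n^c$ to an integer. The network \emph{has converged at round $t$} if $Y^t$ is valid and $Y^t=Y^{t+1}=\dots=Y^{t+n^c}$. Let $\tau$ be the first such round. Then $\ET(\Net)$ is the maximum of $\E\tau$ over inputs and initial configurations. The time $\TD(\Net)$ is the least $t$ such that, for every input and initial configuration, the network has converged at round $t$ with probability at least $1-\delta$. The high probability time is the case $\delta=n^{-\Theta(1)}$. How large $n$ must be depends only on $c$, $\beta$ and the constant in (Q).

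Our hard inputs have $K\in\mathcal K=\{2,4,8,\dots\}\cap[1,n]$. Note that $|\mathcal K|\ge L$, and that on these inputs $\tau\le t$ requires $k_u=1$ for some $u\le t$.

\section{Warm Up: Two Simple Lower Bounds}\label{sec:warm}

The bounds in this section hold for all the networks defined above, started at $Y^0=\vec0$.

\paragraph{The cost of reliability.} The following inequality is used several times.

\begin{lemma}\label{lem:three}
Consider independent Bernoulli variables with means in $(0,1)$, where the largest mean occurs at least twice. Let $P_j$ be the probability that their sum is $j$. Then $P_1^2\le4P_0P_2$. In particular, $P_1\le P_0+P_2$ and $P_1\le1/2$.
\end{lemma}
\begin{proof}
Let $o_i$ be the odds of the $i$th variable and $S=\sum_io_i$. Then $P_1=P_0S$ and $P_2=P_0(S^2-\sum_io_i^2)/2$. Every $o_i$ is at most $S/2$, so $\sum_io_i^2\le S^2/2$ and $P_2\ge P_0S^2/4$.
\end{proof}

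If $K\ge2$ and $k_u\ne1$, the lemma applies to $k_{u+1}$ given $(Y^u,Z^u)$, because $\ws>0$. Hence $\Pr[\tau>t]\ge2^{-t}$. This gives
\begin{equation}\label{eq:trivial}
\ET(\Net)\ge1,\qquad\TD(\Net)\ge\log_2(1/\delta),
\end{equation}
which is a version of the $\Omega(\log n)$ high probability bound of \cite{LMP17}.

\paragraph{The cost of not knowing $K$.} Next we run the outputs against every possible feedback sequence. This idea comes from lower bounds for channels with collision detection \cite{Wil86,New14}.

\begin{lemma}\label{lem:tree}
For every $t$ there is a $K\in\mathcal K$ with $\Pr[\tau\le t]\le(\alpha+1)^t/L$.
\end{lemma}
\begin{proof}
Give each neuron an independent uniform variable in each round, and let it fire when that variable is below its firing probability. Condition on $Z^0$ and on all variables of the auxiliary neurons. Given $Z^{u-1}$, the vector $Z^u$ is now a coordinatewise nondecreasing function of $\|Y^u\|_1$, so it has at most $\alpha+1$ possible values. Thus $(Z^0,\dots,Z^{u-1})$ belongs to a set of at most $(\alpha+1)^{u-1}$ sequences. This set depends on neither $K$ nor the variables of the outputs.

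If the outputs are driven by one fixed sequence, the count in round $u$ is $\Bin(K,\pi)$, with $\pi$ independent of $K$. The event $k_u=1$ requires this count to be $1$ for some sequence in the set. Moreover,
\[
\sum_{K\in\mathcal K}K\pi(1-\pi)^{K-1}\le\sum_{K\in\mathcal K}\ \sum_{K/2<l\le K}2\pi(1-\pi)^{l-1}\le2.
\]
So the sum of $\Pr[\tau\le t]$ over $K\in\mathcal K$ is at most $2\sum_{u=1}^t(\alpha+1)^{u-1}\le(\alpha+1)^t$. Remove the conditioning and average over $K$.
\end{proof}

For $t=\lfloor\log_{\alpha+1}(L/4)\rfloor$ we get $\Pr[\tau\ge t+1]\ge3/4$. Together with \eqref{eq:trivial}, this proves the lower bounds of Theorem \ref{thm:inter}.

\section{WTA with $\alpha\ge2$ Inhibitors}\label{sec:main}

\subsection{Upper Bound Networks}

Let $G=L^3$. In the \emph{idealization} of a network, a neuron surely fires if its potential is at least $G/2$, and is surely silent if it is at most $-G/2$. Other potentials are treated as before. Surplus auxiliary neurons are given zero weights and ignored. The next lemma is proved in Appendix \ref{app:aux}.

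\begin{lemma}\label{lem:ideal}
Let $\Net$ use at most $n$ auxiliary neurons. Suppose that in its idealization the outputs are valid and constant from a stopping time $\tau^*$ onward. Suppose also that $\E\tau^*\le t_1$ and $\Pr[\tau^*>t_2]\le\delta/2$ for every input and initial configuration, where $1\le t_1,t_2\le n$. Then $\ET(\Net)=O(t_1)$ and $\TD(\Net)\le t_2$.
\end{lemma}

\paragraph{From survival probabilities to weights.} Let $p:\{2,\dots,n\}\to[\frac1{2n},1-\frac1n]$ be nonincreasing, with at most $m$ values. Set
\begin{equation}\label{eq:weights}
\wx=4G,\qquad\ws=2G,\qquad\bo=3G.
\end{equation}
An ideal inhibitor with incoming weights $G$ and bias $G(j-\frac12)$ fires exactly when at least $j$ outputs do. Take a stability inhibitor with $j=1$ and outgoing weights $-2G$. For each value of $p$, take an inhibitor whose $j$ is the first argument with that value. Since $p$ is nonincreasing, these can be given negative outgoing weights so that, at count $k\ge2$, an active competing output has potential $\sigma^{-1}(p(k))$.

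In the idealization, only competing outputs fire from round $1$ on, which settles the case $K=0$. For $K\ge1$, count $0$ is followed by count $K$. At count $1$ the winner is kept forever. A count $k\ge2$ is followed by a $\Bin(k,p(k))$ count.

\paragraph{Choosing the probabilities.} Let $C$ be a large absolute integer, and put
\[
t=CT,\qquad\eps=\tfrac14e^{-h/2},\qquad U=\eps t.
\]
The definition of $h$ gives $\eps\ge7^{-m}$ and $\eps\ge1/(7\sqrt T)$. Hence $U\ge C\sqrt T/7$. To pay an integer \emph{greedily} with a set $D$ of denominations is to repeatedly subtract the largest denomination that fits.

\begin{lemma}\label{lem:coins}
There is a set $D$ of at most $m-1$ positive integers with which every integer $1\le v<L/U$ is paid greedily in at most $t$ steps.
\end{lemma}
\begin{proof}
If $m=1$, then $T\ge L-1$ and $U\ge CT/7>L$, so $D=\emptyset$ works. Otherwise let
\[
J=\min\{T,m-1\},\qquad a=\lfloor t/J\rfloor,\qquad s=\lfloor(m-1)/J\rfloor,\qquad B=as+1,
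\]
and take $D=\{qB^i:1\le q\le s,\ 0\le i<J\}$. Greedy payment clears each base-$B$ digit in at most $a$ steps. So it suffices to show $UB^J\ge L$.

If $T<m$, then $a=C$ and $s\ge m/(2T)$, and so $B^J\ge(2em/T)^T\ge\psi(T)\ge L$. If $T\ge m$, then $J=m-1$ and $B\ge t/m$, and so $UB^J\ge\eps(CT/m)^m\ge(2eT/m)^m\ge\psi(T)\ge L$.
\end{proof}

For $k\ge2$ let $v(k)=\lfloor(\ln k)/U\rfloor-1$. If $v(k)\ge1$, let $d$ be the largest denomination not exceeding $v(k)$, and set $p(k)=\frac12e^{-Ud}$. We call this a \emph{coarse} step. Otherwise $k<e^{2U}$, and we set $p(k)=e^{-\eps}$. We call this a \emph{fine} step. The function $p$ meets the requirements above.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Start the ideal chain at a count $k\ge2$, and follow it until the count is below $2$. Counts do not increase, so all coarse steps precede all fine steps. The chain can fail to reach $1$ within $7t$ steps in four ways.
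\begin{enumerate}
\item \emph{There are more than $4t$ coarse steps.} Let $\Phi(v)\le t$ be the length of the longest greedy payment of an integer in $[0,v]$, with $\Phi(v)=0$ for $v\le0$. If $d$ is the first denomination used for $v$, then it is also the first for every integer in $[d,v]$. Hence $\Phi(v-d)\le\Phi(v)-1$. By Markov's inequality, a coarse step leaves at most $ke^{-Ud}$ outputs with probability at least $1/2$. Such a step ends the coarse phase or lowers $\Phi(v(k))$. By Hoeffding's inequality, this failure has probability at most $e^{-t/2}$.
\item \emph{One of the first $4t$ coarse steps is a reset.} In a coarse step $kp(k)\ge e^U/2$. So this has probability at most $4t\exp(-e^U/2)$.
\item \emph{There are more than $3t$ fine steps.} Some output must survive $3t$ of them. This has probability at most $e^{2U}e^{-3\eps t}=e^{-U}$.
\item \emph{A fine step is a reset.} In a fine step, the probability of moving to $0$ is $(e^\eps-1)/k\le\eps$ times that of moving to $1$. Summing over steps, this has probability at most $\eps$.
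\end{enumerate}
For large $C$, the first three probabilities total at most $1/(7\sqrt T)\le\eps$. Allow one more round to leave count $0$. Then, from any count, a block of $8t$ rounds fails to produce a winner with probability at most $2\eps=\frac12e^{-h/2}$. So the expected number of blocks is at most $2$, and $\lceil2\ln(1/\delta)/h\rceil$ blocks all fail with probability at most $\delta/2$. Apply Lemma \ref{lem:ideal}.
\end{proof}

\subsection{Lower Bound: The Tradeoff between Inhibitors, Time and Reliability}

\paragraph{Lower Bound Overview.} We first show that only $m$ patterns drive the competition. We then find an input whose execution can be predicted, and which has no winner for $\Omega(T)$ rounds. Finally we bound from below the probability that this delay recurs.

By \eqref{eq:trivial}, we may assume that $T$ exceeds a large absolute constant. In particular $\alpha=\psi(1)<L$. We may also assume that
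\begin{equation}\label{eq:fast}
\Pr[\tau\le L^4]\ge1/2\quad\text{for every input and initial configuration.}
\end{equation}
Otherwise both $\ET(\Net)$ and $\TD(\Net)$ are at least $L^4/2$, and the theorem holds. A quantity is \emph{negligible} if it is $n^{-\Omega(1)}$. It stays negligible when multiplied by a fixed power of $L$. We write w.h.p.\ for ``except with negligible probability''.

\paragraph{(1) Inhibitor classification.} Let $\theta_i=b_i/w_i^{\mathrm{out}}\in(0,\infty]$, and order the auxiliary neurons so that $\theta_1\le\dots\le\theta_\alpha$. Suppose $k$ outputs fire. Since $b_i\ge\beta L$,
\begin{equation}\label{eq:sharp}
z_i\text{ is silent w.h.p.\ if }k\le\tfrac45\theta_i,\qquad z_i\text{ fires w.h.p.\ if }k\ge\tfrac54\theta_i.
\end{equation}
For a pattern $F$, let $p_F$ and $r_F<p_F$ be the firing probabilities, in the next round, of an active and an inactive competing output. \emph{Level $i$} is the pattern $F_i=\{z_1,\dots,z_i\}$, for $0\le i\le\alpha$. We write $p_i,r_i$ for its probabilities.

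\begin{lemma}\label{lem:structure}
Under \eqref{eq:fast} the following hold.
\begin{enumerate}
\item[(a)] If all auxiliary neurons are inhibitory, then (Q) holds.
\item[(b)] If $1-p_F\ge1/L$, then $nr_F$ is negligible.
\item[(c)] We have $\theta_1<5/4$ and $\theta_2<5/2$. If $\theta_2\ge5/4$, then $1-p_1$ and $nr_1$ are negligible.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix an input. By symmetry, all valid configurations have the same probability $q$ of changing in the next round. By \eqref{eq:fast}, $(L^4+1)(1-q)^{n^c}\ge1/2$, so $q$ is negligible.

(a) Take $X=Y=\vec0$. The pattern is empty w.h.p., so $1-(1-\sigma(-\bo))^n$ is negligible. In an inhibitory network, an inactive noncompeting output always has potential at most $-\bo$. This gives (Q).

(b) Take $X=\vec1$ and one firing output. Call $F$ \emph{neutral} if $p_F(1-r_F)^{n-1}\ge1-\sqrt q$. For a neutral $F$, both $1-p_F$ and $nr_F$ are negligible. By Markov's inequality, the pattern at count $1$ is neutral w.h.p. Every pattern satisfies
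\[
\frac{r_F}{1-r_F}=e^{-\ws}\frac{p_F}{1-p_F}.
\]
Applied to a neutral pattern, this shows that $ne^{-\ws}$ is negligible. Applied to a pattern with $1-p_F\ge1/L$, it gives $r_F\le Le^{-\ws}$.

(c) Take $K=1$ and $Y^0=\vec0$. By (Q) and \eqref{eq:sharp}, the probability of leaving $\vec0$ in a round is at most $r_0$ plus a negligible term. So \eqref{eq:fast} forces $r_0\ge1/(4L^4)$, and the empty pattern is not neutral. Since the pattern at count $1$ is neutral w.h.p., \eqref{eq:sharp} gives $\theta_1<5/4$.

If $\theta_2\ge5/4$, the pattern at count $1$ is $F_0$ or $F_1$ w.h.p., so $F_1$ is neutral. If $\theta_2\ge5/2$, then in addition the pattern at count $2$ is $F_1$ w.h.p. On input $\vec1$, a configuration with two firing outputs would then last $L^4$ rounds w.h.p., contradicting \eqref{eq:fast}.
\end{proof}

Call the network \emph{regular} if $\theta_{i+1}\ge2\theta_i$ for all $2\le i<\alpha$, and $1-p_i\ge T^{-1/2}$ for all $2\le i\le\alpha$. For the rest of this section, put
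\[
\eps=\begin{cases}\min_{2\le i\le\alpha}(1-p_i)&\text{if the network is regular,}\\T^{-1/2}&\text{otherwise.}\end{cases}
\]
Thus $T^{-1/2}\le\eps<1$, and $\eps>1/2$ implies regularity. We will see that a small $\eps$ forces long attempts, while a large $\eps$ forces frequent resets.

\paragraph{(2) Network prediction.} For $K\in\mathcal K$ define predicted counts by $\mu_0=0$ and
\[
\mu_{u+1}=p_{i_u}\mu_u+r_{i_u}(K-\mu_u),\qquad\text{where } i_u=|\{i:\theta_i<\mu_u\}|.
\]
Fix a horizon $t$. For $1\le u\le t$, let $W_u=400t$ if $\eps\le1/2$, and $W_u=400t/u$ if $\eps>1/2$. Round $u$ is
\begin{itemize}
\item \emph{empty} if $\mu_u<1/W_u$;
\item \emph{safe} if $\mu_u>W_u$ and $\mu_u\notin[\theta_i/2,2\theta_i]$ for all $i$;
\item \emph{critical} otherwise.
\end{itemize}
Stop the prediction at the first round that is not safe, or at round $t$ if there is none. Call $K$ \emph{bad} if the prediction stops at a critical round. By Lemma \ref{lem:structure}(c), safe rounds use only the $m$ levels $2,\dots,\alpha$.

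\begin{lemma}[Few inputs are bad]\label{lem:count}
If $t\le L^2$ and $\eps t\ge\ln(400t)$, then at most $Am^3\eps\,\psi(t)$ values of $K$ are bad, where $A$ is an absolute constant.
\end{lemma}
\begin{proof}
Put $M=\binom{t+m-1}{m-1}\le m\psi(t)/t$. In a critical round, $\mu_u\ge1/W_u$ and $\mu_u$ lies in one of $\alpha+1$ windows: $[1/W_u,W_u]$ or some $[\theta_i/2,2\theta_i]$. An interval of length $\ell$ contains $\ln K$ for at most $1+2\ell$ members of $\mathcal K$. Consider a bad $K$ whose prediction stops at round $u$.

\emph{Case 1: $\eps>1/2$.} By Lemma \ref{lem:structure}(b), $nr_i$ is negligible for all $i\ge2$. So $\mu_u$ exceeds
\[
\nu=Kr_0\,p_{i_1}\cdots p_{i_{u-1}}
\]
by a negligible amount, and $\mu_u/2\le\nu\le\mu_u$. The ratio $\nu/K$ is determined by a multiset of $u-1$ levels chosen from $m$. For each $u$ it therefore has at most $M$ possible values. Each value accounts for $O(m+\ln W_u)$ bad inputs. Since $\sum_{u\le t}\ln(t/u)\le t$, the total is $O(Mmt)=O(m^2\eps\,\psi(t))$.

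\emph{Case 2: $\eps\le1/2$.} There is a level $i^*\ge2$ that either has $1-p_{i^*}\le\eps$ or is used in no safe round. Indeed, if $\theta_{i+1}<2\theta_i$, then no safe round uses level $i$. If there is no such $i\ge2$, the definition of $\eps$ supplies a level of the first kind.

For $0\le\mu\le K$ we have
\[
\max\{p_i\mu,\ r_iK\}\le p_i\mu+r_i(K-\mu)\le p_i\mu+r_iK.
\]
By induction, $\mu_u$ lies between the maximum and the sum of the $u$ terms
\[
Kr_{i_v}\,p_{i_{v+1}}\cdots p_{i_{u-1}},\qquad0\le v<u.
\]
Take the largest term, delete all its factors from level $i^*$, and call the result $\nu$. Then $|\ln\nu-\ln\mu_u|\le\ln t+2\eps t$. The ratio $\nu/K$ is one of $r_0,r_2,\dots,r_\alpha$ times a monomial of degree at most $t$ in the other $m-1$ survival probabilities. So it has at most $\alpha M$ possible values, over all $u$ together. Each value and each window account for $O(\eps t+\ln(400t))=O(\eps t)$ bad inputs. The total is $O(m^2M\eps t)=O(m^3\eps\,\psi(t))$.
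\end{proof}

\begin{claim}[Choice of horizon]\label{cl:horizon}
There is an integer $t\le T^{3/2}$ with $t=\Omega\big(T(1+\frac1m\ln\frac1\eps)\big)$ for which some $K\in\mathcal K$ is not bad.
\end{claim}
\begin{proof}
For every integer $s\ge1$,
\[
\frac{\psi(2s)}{\psi(s)}=\prod_{l=s+1}^{2s}\Big(1+\frac ml\Big)\ge\Big(1+\frac m{2s}\Big)^s\ge1+\frac m2.
\]
Choose an absolute integer $j$ with $(1+m/2)^j\ge Am^3$ for all $m\ge1$. Let $t_0=\lfloor(T-1)/2^j\rfloor$, which is at least $T/2^{j+1}$ because $T$ is large. Then $Am^3\psi(t_0)\le\psi(T-1)<L$.

Put $a=1+\lfloor\frac1m\ln\frac1\eps\rfloor$ and $t=at_0$. We have $a^m\le e^{(a-1)m}\le1/\eps\le\sqrt T$. Hence $t\le T^{3/2}\le L^2$, and $\psi(t)\le a^m\psi(t_0)\le\psi(t_0)/\eps$. Also $\eps t\ge\sqrt T/2^{j+1}\ge\ln(400t)$, again because $T$ is large. By Lemma \ref{lem:count}, fewer than $L\le|\mathcal K|$ inputs are bad.
\end{proof}

Fix this $t$ and $K$. An output configuration is \emph{undecided} if only competing outputs fire and their number is not $1$.

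\begin{lemma}[A reset is expensive]\label{lem:predict}
From $Y^0=\vec0$, all of $Y^1,\dots,Y^t$ are undecided with probability at least $3/4$.
\end{lemma}
\begin{proof}
Suppose the prediction stops at round $u$. Define a reference process in which the competing outputs are driven by the fixed patterns $F_{i_0},F_{i_1},\dots$, using the same random variables as in the real execution. In this process the outputs are independent, so its count $\tilde k_v$ is binomial with mean $\mu_v$.

If round $v$ is safe and $|\tilde k_v-\mu_v|\le\mu_v/4$, then $\tilde k_v\ge2$, and by \eqref{eq:sharp} this count produces the pattern $F_{i_v}$ w.h.p. The pattern of round $0$ is $F_0$ w.h.p. So by (Q), the two processes agree w.h.p.\ as long as these deviation bounds hold. By Chebyshev's inequality, the bound for round $v$ fails with probability at most $16/\mu_v$.

The sum of $1/\mu_v$ over the safe rounds $v\le u$ is at most $3u/(400t)$. For $\eps\le1/2$ this is immediate from $\mu_v>400t$. For $\eps>1/2$, a safe round has $\mu_{v+1}\le\mu_v/2+nr_{i_v}\le\frac23\mu_v$. The sum is then at most three times its last term, which is below $u/(400t)$. Finally, if round $u$ is empty, then $\Pr[\tilde k_u\ne0]\le\mu_u\le u/(400t)$.

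Adding these errors and the negligible ones, we obtain the following with probability at least $1-u/(8t)$. The configurations $Y^1,\dots,Y^u$ are undecided, and either $u=t$ or $Y^u=\vec0$. In the second case the argument repeats from round $u$. At most $\lceil t/u\rceil\le2t/u$ repetitions cover $t$ rounds, so the total failure probability is at most $1/4$.
\end{proof}

\paragraph{High Probability Lower Bound.} It remains to show that the network cannot make further delay too unlikely.

\begin{lemma}[Delay recurs]\label{lem:recur}
From any undecided $Y^0$, all of $Y^1,\dots,Y^t$ are undecided with probability at least $g=\eps^3/32$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:predict} we may assume $k_0\ge2$. Stop the execution when the count first drops below $2$, or at round $t$. Let $\pi_j$ be the probability of stopping at count $j$, for $j\in\{0,1\}$. By (Q), and by Lemma \ref{lem:predict} applied after a reset, the probability we want is at least $\frac34(1-\pi_1)$ minus a negligible term. So it suffices to show $1-\pi_1\ge\eps^3/16$.

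\emph{The network is not regular.} Let $P_{j,u}$ be the conditional probability that $k_u=j$ given $(Y^{u-1},Z^{u-1})$, and set it to $0$ if the execution has already stopped. By Lemma \ref{lem:three}, $P_{0,u}\ge P_{1,u}^2/4$. The Cauchy--Schwarz inequality gives
\[
\pi_0=\sum_{u=1}^t\E P_{0,u}\ge\frac1{4t}\Big(\sum_{u=1}^t\E P_{1,u}\Big)^2=\frac{\pi_1^2}{4t}.
\]
So either $\pi_1\le1/2$ or $\pi_0\ge1/(16t)$. In both cases $1-\pi_1\ge1/(16t)\ge\eps^3/16$, since $t\le T^{3/2}=\eps^{-3}$.

\emph{The network is regular.} The intervals $(\frac45\theta_i,\frac54\theta_i)$ for $i\ge2$ are disjoint, and $z_1$ fires w.h.p.\ at every count $k\ge2$. So at such a count the pattern is w.h.p.\ a level $i\ge1$. By Lemma \ref{lem:structure}(c), level $1$ need only be considered when $\theta_2\ge5/4$ and $k\le3$, and it then leaves the count unchanged w.h.p. By Lemma \ref{lem:structure}(b), the other levels ignite no inactive competing output w.h.p.

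Hence, up to negligible total variation distance, each step before stopping has the following form. It draws a value $p$ with $p=1$ or $p\le1-\eps$, and replaces $k$ by a $\Bin(k,p)$ count. We analyze this nonincreasing process.

By Lemma \ref{lem:three}, a step from a count above $2$ to count $1$ is at most as likely as a step from such a count into $\{0,2\}$. At most one step of either kind occurs. So the first kind occurs with probability at most $1/2$. If it does not occur, the count can reach $1$ only through $2$. Given that a step leaves count $2$, it goes to $0$ with probability $(1-p)/(1+p)\ge\eps/2$. Therefore $1-\pi_1\ge\eps/4$ for this process, and $1-\pi_1\ge\eps/5$ for the network.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Start at $Y^0=\vec0$ on the input of Claim \ref{cl:horizon}. By Lemmas \ref{lem:predict} and \ref{lem:recur} and the Markov property,
\[
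\Pr[\tau>jt]\ge\tfrac34\,g^{j-1}\qquad\text{for all }j\ge1.
\]
Taking $j=1$ gives $\ET(\Net)=\Omega(T)$. Taking $j=1+\lfloor\ln\frac1{2\delta}/\ln\frac1g\rfloor$ makes the right side larger than $\delta$, so $\TD(\Net)>jt$. Write $x=\ln(1/\eps)\le\frac12\ln T$. Then $\ln(1/g)\le4(1+x)$, and
\[
\frac t{\ln(1/g)}=\Omega\Big(T\,\frac{1+x/m}{1+x}\Big),\qquad
\frac{1+x/m}{1+x}\ge\max\Big\{\frac1m,\frac1{1+x}\Big\}\ge\frac1h.
\]
Thus $\TD(\Net)=\Omega(T+\frac Th\ln\frac1{2\delta})$. Since $h\ge1$, this is the stated bound.
\end{proof}

\section{Discussion}

For basic networks, Theorems \ref{thm:upper} and \ref{thm:lower} leave only constant factors undetermined. For interconnected networks, our lower bound holds for every $\alpha$, but our matching construction needs order $\log\log n$ neurons to store its estimate of $\ln K$. We do not determine the tradeoff below that size.

All our lower bounds use the fact that the auxiliary neurons see only the number of firing outputs. It would be interesting to know how the dependence on $\delta$ changes when outputs have different weights, or when auxiliary neurons also receive the inputs.

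\appendix

\section{Missing Proofs and Auxiliary Claims}\label{app:aux}

\begin{proof}[Proof of \eqref{eq:T}]
We use $(1+t/m)^m\le\psi(t)\le e^m(1+t/m)^m$, and the same bounds with $t$ and $m$ exchanged. Also $\psi(t)\le(1+t/m)^m(1+m/t)^t\le e^{2\sqrt{tm}}$, which gives $T\ge(\ln L)^2/(4m)$.

If $m\le\ln L$, then $T\ge m/4$. Hence $5T\ge T+m\ge mL^{1/m}/e$. Conversely, $T\le\lceil mL^{1/m}\rceil$.

Now let $m=y\ln L$ with $y\ge1$. Then $m/T\le4y^2$, so $\ln L\le T(1+\ln(1+4y^2))$. With $T\ge1$, this is the lower bound. If $y\le8$, the upper bound follows from the first case, since $T$ is nonincreasing in $m$. If $y>8$, let $s=\ln L/\ln(2y)$. Then $\psi(\lceil s\rceil)\ge(1+m/s)^s\ge(2y)^s=L$, so $T\le\lceil s\rceil$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ideal}]
Run the network and its idealization on the same random variables. While they agree, the probability that they differ in the next round is at most $\eta=2ne^{-G/2}$. Since $\eta(t_2+n^c+1)\le\delta/2$, we get $\TD(\Net)\le t_2$.

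The value $\ET(\Net)$ is finite, because the network is a finite chain with positive transition probabilities. The processes differ by round $\tau^*+n^c$ with probability at most $\eta'=\eta(t_1+n^c+1)$. If they do not, then $\tau\le\tau^*$. If they do, restart the analysis at the first disagreement. This gives $\ET(\Net)\le t_1+\eta'(n^c+1+\ET(\Net))$, and $\eta'n^c=o(1)$.
\end{proof}

\section{Extension to Interconnected Auxiliary Neurons}\label{app:inter}

We prove the upper bound of Theorem \ref{thm:inter}. By Lemma \ref{lem:ideal}, it suffices to analyze the idealization. The outputs have the weights \eqref{eq:weights}, and only inhibitory auxiliary neurons connect to them. So only competing outputs fire from round $1$ on, and we may assume $K\ge1$.

Let $\ell=\lceil\log_2(4L)\rceil$ and $\rho=\lceil6\ln L\rceil$. Let $B\in[2,L]$ be a power of two, and put $J=\lceil\ell/\log_2B\rceil$. For an integer $V\in[B^i,B^{i+1})$, let $\mathrm{lead}(V)=\lfloor V/B^i\rfloor B^i$. We build a network with $O(B+\ell)$ auxiliary neurons that converges in time $O(J+\ln\frac1\delta)$.

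\subsection{The Procedure}

The network stores an $\ell$-bit integer $R$, whose initial value is arbitrary. To \emph{thin by $d$} is to keep each firing output independently with probability $\sigma(-d)$. If the count is ever $1$, the outputs freeze. Until then, the network repeats the following cycle.
\begin{enumerate}
\item Silence all outputs, and then let all $K$ competing outputs fire.
\item Thin by $R$. Let $k$ be the resulting count, and let $v=\lfloor\ln k\rfloor$, with $v=-\infty$ if $k=0$.
\item If $v<\rho$, clear $R$ to $0$. If $v>3\rho$, add $\mathrm{lead}(v-2\rho)$ to $R$, modulo $2^\ell$.
\item If $0\le v\le3\rho$, thin by $v$.
\end{enumerate}

\begin{lemma}\label{lem:cycles}
From any initial $R$, the count reaches $1$ within $O(J)$ cycles in expectation, and within $O(J+\ln\frac1\delta)$ cycles with probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
Let $\Delta=\ln K-R$ at the start of a cycle. Then $k$ is binomial with mean in $[e^\Delta/2,e^\Delta]$. Call the cycle \emph{accurate} if either $\Delta\ge\rho-2$ and $|v-\Delta|\le3$, or $\Delta<\rho-2$ and $v<\rho$. By Chernoff bounds, each cycle is accurate with conditional probability $1-e^{-\Omega(L^6)}$.

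We claim that $R$ changes at most $J+2$ times in a run of accurate cycles. An addition increases $R$ by at most $v-2\rho\le\Delta+3-2\rho$. So it causes no overflow, and it leaves $\Delta\ge2\rho-3$. All later cycles then have $v\ge\rho$, and $R$ is never cleared again. Hence at most one clearing changes $R$.

Next, let $V$ and $V'$ be the values of $v-2\rho$ at two successive additions. Both lie in $(\rho,L]$, and accuracy gives $V'\le V-\mathrm{lead}(V)+6$. If the leading digit of $V$ is in position $i$, then $V'<B^i+6$. So either the leading position drops, or $B^i\le V'<B^i+6$. In the second case a further addition would have value below $12<\rho$, so there is none. There are at most $J$ positions, and hence at most $J+1$ additions. This proves the claim.

Finally, whatever the past, a cycle changes $R$ or reaches count $1$ with probability bounded below by an absolute constant. If $v>3\rho$, then $R$ changes. If $k=1$, we are done. If $k\ge2$ and $v\le3\rho$, step 4 uses a probability $p\le1/2$ with $1/2\le kp\le e$. It then leaves one output with probability at least $kp\,4^{-kp}=\Omega(1)$. If $k=0$, then $R$ changes unless it was $0$, and for $R=0$ we have $\Pr[k=0]\le1/2$.

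By a Chernoff bound, $O(J+\ln\frac1\delta)$ cycles contain a win or $J+3$ changes of $R$, with probability at least $1-\delta/4$. They are all accurate with probability at least $1-\delta/4$, and then the claim forces a win. Iterating the case $\delta=1/2$ bounds the expectation.
\end{proof}

\subsection{The Network}

It remains to run a cycle in $O(1)$ rounds, starting from any configuration. We use standard threshold circuit constructions.

\paragraph{Gates.} A \emph{gate} fires in round $t$ exactly when $wk_t+\sum_jw_jz_j^{t-1}\ge\vartheta$. The coefficients are integers, and only $w$ must be nonnegative. We realize it by the potential $G(wk_t+\sum_jw_jz_j^{t-1}-\vartheta+\frac12)$. To respect the sign restriction, each gate has an excitatory and an inhibitory copy with the same incoming weights. Every connection leaves from the copy of the appropriate sign.

To respect the bias assumption, add an excitatory neuron $o$ with potential $G(k_t+o^{t-1}-\frac12)$. Give it a weight $H$ to every other gate, and add $H$ to their biases. Choose $H$ so large that these biases exceed $G$, and that these gates are silent in the round after $o$ is silent. If $o^0=0$, no inhibitor fires in round $1$, so $k_2=K$ and $o^2=1$. Once $o$ fires, it fires forever. Thus all gates behave as specified from round $3$ on.

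\paragraph{Acting on the outputs.} The stability inhibitor has outgoing weight $-2G$. It fires unless $k_t=0$ and a refill is requested. Its condition is $k_t-\mathrm{request}\ge0$. The other inhibitors of the outputs have weights $-2G$, $-G$, and $-2^l$ for $0\le l<\ell$. Each fires when $k_t\ge2$ and its own request gate fired. Its condition is $k_t+n\cdot\mathrm{request}\ge n+2$.

With no request, the outputs are held unchanged. At a count of at least $2$, the extra weight $-2G$ silences them. The weight $-G$, together with the binary digits of $d$, thins by $d$. At count $0$, a refill makes all competing outputs fire. At count $1$, only the stability inhibitor acts, whatever is requested. So the winner is kept forever.

\paragraph{Arithmetic.} Hold $k$ and $R$ fixed while the following constant-depth circuit is evaluated. A test $v\ge j$ is the single gate $k\ge\lceil e^j\rceil$. Perform it for $0\le j\le3\rho+1$, and for $j=2\rho+B^i$ with $0\le i<J$. The first group gives the branch conditions, and gives $v$ in unary when $0\le v\le3\rho$. One further layer turns the second group into indicators $I_i$ of the leading position of $v-2\rho$. The $B-1$ gates
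\[
k\ge\sum_iI_i\,\big\lceil e^{2\rho+qB^i}\big\rceil,\qquad1\le q<B,
\]
then give the leading digit in unary.

Each binary digit of a number is an affine function of its unary code, so it costs one gate. Each bit of $\mathrm{lead}(v-2\rho)$ is the conjunction of some $I_i$ with a bit of the leading digit. To add two numbers with bits $a_j,a'_j$, compute the carry into position $l$ by the gate $\sum_{j<l}2^j(a_j+a'_j)\ge2^l$. Each bit of the sum is an affine function of two summand bits and two carries. Selecting the required branch takes $O(\ell)$ more gates. The total is $O(B+\ell)$.

\paragraph{Memory and timing.} A bit is stored by a gate with condition $z^{t-1}+2\cdot\mathrm{set}-\mathrm{clear}\ge1$. Use two banks of $\ell$ such gates. In every cycle, the new value of $R$ overwrites the second bank and is then copied to the first.

A cycle thus consists of constantly many operations of constant duration. Let $\Gamma$ be its length. The operations are triggered by clock gates $\chi_1,\dots,\chi_\Gamma$. The gate $\chi_{j+1}$ copies $\chi_j$, and $\chi_1$ fires when none of $\chi_1,\dots,\chi_{\Gamma-1}$ fired in the previous round. From any state, $\chi_1$ fires within $\Gamma$ rounds. From then on a single pulse circulates with period $\Gamma$. So after $O(1)$ rounds the network executes the procedure exactly, from some value of $R$.

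\begin{proof}[Proof of Theorem \ref{thm:inter}]
The lower bounds were proved in Section \ref{sec:warm}. The network above has at most $C_1(B+\ln L)$ auxiliary neurons, for an absolute constant $C_1$. Let $C_0=2C_1$ and $\alpha\ge C_0\ln L$. Take $B$ to be the largest power of two not exceeding $\min\{L,\alpha/C_0\}$. Then the network uses at most $\min\{\alpha,n\}$ auxiliary neurons, and $J=O(1+\ln L/\ln\alpha)$. Lemmas \ref{lem:cycles} and \ref{lem:ideal} give the upper bounds.
\end{proof}

\end{document}
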